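# Independent Bernoulli variables conditioned on their sum, from an optimal number of coin flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent coins with unknown probabilities of heads $p_1,\ldots,p_N$, and ask how many flips it takes to draw exactly from their joint law given that $I$ of them show heads. Let $\pi_n$ be the conditional probability that coin $n$ shows heads. We prove that every exact sampler flips coin $n$ at least $\max\{\pi_n/p_n,(1-\pi_n)/(1-p_n)\}$ times on average. A first sampler attains this bound up to a universal factor, for all $N$, $I$, $p$ and $n$. A second attains it up to a factor close to one whenever a variance parameter is large. For uniformly distributed probabilities and $I=N/2$, an exact draw costs $(1+o(1))N$ flips, as an unconditioned draw does. The construction ranks the coins by random keys and removes the bias of the ranking with at most one swap.

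## 1 Conditional Bernoulli sampling with unknown probabilities

### 1.1 Problem statement

Fix $p\in(0,1)^N$, with odds $w_n=p_n/(1-p_n)$, and an integer $1\le I\le N-1$. We identify a vector $x\in\{0,1\}^N$ with the set of its ones, and write $|x|$ for its sum and $w^x=\prod_{n\in x}w_n$. The conditional Bernoulli distribution $\mathrm{CB}(p,I)$ gives mass proportional to $w^x$ to each element of $\mathbb X=\{x:|x|=I\}$. Its inclusion probabilities are $\pi_n=\mathbb P(x_n=1)$.

When $p$ is given, a recursion produces exact draws in order $IN$ operations (Chen et al., 1994; Chen and Liu, 1997). Heng, Jacob and Ju (2020) show that a Markov chain based on swaps converges in order $N\log N$ steps, under conditions that cover independent Uniform(0,1) probabilities with $I$ proportional to $N$.

It is not necessary to know $p$, however. One can flip all the coins repeatedly until exactly $I$ heads appear, and this remains possible when each variable is the output of a simulator. In the uniform example it takes order $N^{3/2}$ flips if $I=N/2$, and exponentially many if $I=N/3$. The swap chain can also be driven by flips: choose $i\in x$ and $j\notin x$ uniformly, flip both coins, and swap if $i$ shows tails and $j$ shows heads. The result is only approximate. Even for fair coins and $I=N/2$, convergence from a fixed state takes order $N\log N$ steps (Diaconis and Shahshahani, 1987).

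We ask how many flips are really needed. A *coin sampler* knows $N$ and $I$, has auxiliary randomness that does not depend on $p$, and chooses adaptively which coin to flip next. For every $p$, it must stop almost surely and return an element of $\mathbb X$. It is *$\delta$-accurate* if, for every $p\in(0,1)^N$, its output is within $\delta$ of $\mathrm{CB}(p,I)$ in total variation. It is *exact* if $\delta=0$. Let $T_n$ be the number of flips of coin $n$, and let $T=\sum_nT_n$. Only flips are counted in the cost.

We show that the answer is given, coin by coin, by
$$
c_n=\max\left\{\frac{\pi_n}{p_n},\frac{1-\pi_n}{1-p_n}\right\}\ge 1. \tag{1}
$$
This is the cost of turning a $p_n$-coin into a $\pi_n$-coin by rejection sampling, when both numbers are known. Thus neither the dependence between the coordinates nor the ignorance of $p$ changes the order of the cost. When the variance is large, they do not change its leading term either.

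### 1.2 Approach and related works

Section 2 gives the lower bound and matches it up to a universal factor. Section 3 obtains the sharp constant. Neither sampler estimates the probabilities $p_n$, which could not be done with a bounded number of flips per coin.

Coin samplers are Bernoulli factories (Keane and O'Brien, 1994) with several parameters. General constructions for rational functions (Mossel and Peres, 2005; Morina et al., 2022) come with no guarantee that is polynomial in $N$ here. Optimality results are known for a single coin, for linear functions (Huber, 2016) and for certain power series $f$, where the cost is $f(p)/p$ (Mendo, 2019). The Bernoulli race of Dughmi et al. (2017) selects one coin with probability proportional to $p_n$.

The closest problem is that of Niazadeh et al. (2021) and Paes Leme and Schneider (2022). There $p$ is promised to lie in a polytope, such as $\{\sum_np_n=I\}$, and one seeks a random vertex with mean $p$. Paes Leme and Niazadeh (2026) obtain polynomial numbers of flips for problems of that kind. We make no promise on $p$, and we prescribe the whole joint law. For $\mathrm{CB}(p,I)$ we know of no earlier lower bound, and of no exact coin sampler with a better guarantee than repeated flipping.

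Several ingredients are borrowed. The lower bound considers the boundary of the cube, as do the necessary conditions of Paes Leme and Schneider (2022). The first sampler redistributes two vectors over the positions where they differ. This is the symmetry used by von Neumann (1951) and by the Curveball algorithm (Strona et al., 2014). The ranking in the second sampler has the law of Pareto sampling (Rosén, 1997). Bondesson et al. (2006) correct Pareto samples by acceptance–rejection, using the values of $p$, whereas our correction uses a swap and flips. Finally, accepting early on partial information is a squeeze step (Devroye, 1986). We complete it through a conditional expectation, in the manner of Nacu and Peres (2005) and Łatuszyński et al. (2011).

## 2 Number of flips up to a constant

### 2.1 Lower bound

An exact sampler cannot report heads for a coin that has never shown heads, since that coin might have a vanishingly small probability. Below, $S$ denotes the number of heads in one flip of each coin.

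**Theorem 1.** *For every $\delta$-accurate coin sampler, every $p$ and every $n$,*
$$
\mathbb E[T_n]\ge\max\left\{\frac{\pi_n-2\delta}{p_n},\frac{1-\pi_n-2\delta}{1-p_n}\right\}.
$$
*An exact sampler thus satisfies $\mathbb E[T_n]\ge c_n$. It also satisfies $\mathbb E[T]\ge N+\mathbb E|S-I|$.*

The proof is in Appendix A.1. The bound holds at each $p$. It therefore applies even to a sampler tuned to the true $p$, provided that the sampler remains valid for other values.

### 2.2 Tilting the coins

For $u\in\mathbb R$, let $q_n(u)=e^uw_n/(1+e^uw_n)$, and let $P_u$ be the law of independent Bernoulli$(q_n(u))$ variables. On $\mathbb X$, $P_u(x)$ is proportional to $w^x$ for every $u$.

All these laws can be obtained from flips. Attach to the successive flips of coin $n$ the points $t_{n,1}<t_{n,2}<\cdots$ of an auxiliary Poisson process of rate one. The times $\tau_n^1$ and $\tau_n^0$ of the first head and the first tail are independent exponential variables, with rates $p_n$ and $1-p_n$. Hence the *key*
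$$
K_n=\log(\tau_n^1/\tau_n^0)\qquad\text{satisfies}\qquad \mathbb P(K_n\le u)=q_n(u).
$$
The set $X(u)=\{n:K_n\le u\}$ has law $P_u$. We write $S(u)=|X(u)|$ and $S_{-n}(u)=|X(u)\setminus\{n\}|$.

Keys need only be revealed in part. Call $\log(t_{n,k}/t_{n,1})$ the *depth* of the $k$-th flip. The key is positive exactly when the first flip is a tail, and $|K_n|$ is the depth of the earliest flip that differs from the first. After one flip of each coin, two kinds of scan are available.

- An *upward scan* flips the coins that have shown only tails, in order of depth. It finds the positive keys in increasing order.
- A *downward scan* does the same with the coins that have shown only heads. It finds the negative keys in decreasing order.

We use Wald's identity in the following form. If flips of coin $n$ are assigned to a stage before their outcomes are seen, the expected number of heads in that stage is $p_n$ times the expected number of flips. The same holds for tails, with $1-p_n$. In an upward scan with any stopping rule, it follows that
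$$
\mathbb E[\text{flips of coin }n]=\mathbb P(\text{the scan finds }K_n)/p_n. \tag{2}
$$
For a downward scan, $p_n$ is replaced by $1-p_n$.

To decide whether $K_n\le u$ for some $u\ge0$, we flip until a head appears or the depth would exceed $u$. One head is seen if $K_n\le u$, and none otherwise. With the symmetric rule for $u<0$, a Bernoulli$(q_n(u))$ variable costs on average
$$
\gamma_n(u)=\max\left\{\frac{q_n(u)}{p_n},\frac{1-q_n(u)}{1-p_n}\right\}=\frac{\max(1,e^u)}{1-p_n+e^up_n} \tag{3}
$$
flips. The next result, proved in Appendix A.2, relates (3) to (1).

**Proposition 2.1.** For all $u$ and $n$,
$$
q_n(u)\,\mathbb P(S_{-n}(u)<I)\le\pi_n,\qquad (1-q_n(u))\,\mathbb P(S_{-n}(u)\ge I)\le1-\pi_n.
$$
These inequalities also hold with the smaller events $\{S(u)<I\}$ and $\{S(u)>I\}$, respectively.

### 2.3 Pooling two draws

Even at the best tilt, a draw from $P_u$ may rarely belong to $\mathbb X$. Two draws do much better, through the following *pooling trial*.

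1. Draw $Y,Y'\sim P_u$ independently. Set $M=|Y\triangle Y'|$ and $J=I-|Y\cap Y'|$.
2. If $0\le J\le M$, accept with probability $(1+|M-2J|)\binom MJ2^{-M}$. Otherwise reject.
3. On acceptance, return $Y\cap Y'$ together with a uniform $J$-subset of $Y\triangle Y'$.

**Proposition 2.2.** The number in step 2 is at most one. The trial returns each $x\in\mathbb X$ with probability $P_u(x)(1+\mathbb E|S(u)-I|)$. It accepts with probability at least $m(u)^2/2$, where
$$
m(u)=\min\{\mathbb P(S(u)\le I),\mathbb P(S(u)\ge I)\}.
$$

We choose the tilt $V$ with a *pilot* made of two independent arrays of keys. Flip each coin once for each array.

- If both arrays have fewer than $I$ heads, scan them upward together. Stop at the first key that is the $I$-th smallest of its array, and call it $V$.
- If both have more than $I$ heads, scan them downward together. Stop at the first key that is the $(I+1)$-th smallest of its array, and call it $V$.
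- Otherwise set $V=0$.

The *pooling sampler* runs a pilot and then a pooling trial at $u=V$, with fresh flips, and repeats both until a trial accepts.

**Theorem 2.** *The pooling sampler is exact, and $\mathbb E[T_n]\le384\,c_n$ for all $N$, $I$, $p$ and $n$.*

Both results are proved in Appendix A.3.

### 2.4 Shortcomings

Theorems 1 and 2 determine the order of the optimal cost with no assumption on $p$ or $I$. They leave open whether conditioning costs a constant factor more than (1). Each round of the pooling sampler flips every coin at least four times, while the lower bound in the uniform example with $I=N/2$ is about one flip per coin. To reach that bound, a sampler must keep the first flip of almost every coin, and correct the law exactly while hardly looking at the coins again.

## 3 Proposed sampler

### 3.1 Ranking and one swap

Let $K_{(1)}<\cdots<K_{(N)}$ be the ordered keys. To find $U=K_{(r)}$ and the coin $i$ that holds it, we flip each coin once, then scan upward if $S(0)<r$ and downward otherwise. For $r\in\{I,I+1\}$ this also reveals the set $x$ of coins with the $I$ smallest keys. Since $K_i$ has density $q_i(1-q_i)$, the triple $(U,i,x)$ has density
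$$
(1-q_i(u))P_u(x)\mathbf 1(i\in x)\quad\text{if }r=I,\qquad q_i(u)P_u(x)\mathbf 1(i\notin x)\quad\text{if }r=I+1. \tag{4}
$$
The law of $x$ is therefore $\int P_u(x)\sum_{i\in x}(1-q_i(u))\,du$. This would be proportional to $w^x$ if the sum ran over all indices.

To supply the missing terms, we draw $y\sim P_{U-\epsilon}$ for a small $\epsilon>0$. When $i\notin y$, we exchange $i$ with an element of $y\setminus x$. The exchange preserves $P_U(x)P_{U-\epsilon}(y)$, so only the numbers of possible moves need correcting, as in a Metropolis–Hastings step. Write
$$
a=|(x\setminus y)\setminus\{i\}|,\qquad b=|(y\setminus x)\setminus\{i\}|. \tag{5}
$$
The correction is $b/(a+1)$. It is at most one when $|y|\le I$, which the shift by $\epsilon$ makes likely.

Computing $a$ and $b$ requires all of $y$, and would double the cost. We will instead accept after seeing a fraction $\epsilon$ of $y$. Such a decision cannot exclude $|y|>I$, and a rarely used side branch compensates exactly for that possibility.

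### 3.2 Early acceptance

Fix $\epsilon\in(0,1)$, set $\lambda=\epsilon/20$, and define
$$
h(\alpha,\beta)=\min\left\{1,\ \frac{\beta}{\alpha+1},\ \epsilon(1+\lambda)^\alpha(1-\lambda)^\beta\right\}.
$$
Let $H(a,b)$ be the mean of $h(\alpha,\beta)$ for independent $\alpha\sim\mathrm{Bin}(a,\epsilon)$ and $\beta\sim\mathrm{Bin}(b,\epsilon)$. The overall acceptance probabilities, for $y_i=1$ and $y_i=0$, will be
$$
R_1(a,b)=\begin{cases}1&b\le a,\\ \epsilon&b>a,\end{cases}
\qquad
R_0(a,b)=\begin{cases}b/(a+1)&b\le a+1,\\ H(a,b)&b>a+1.\end{cases}
$$
None of these functions depends on $p$. The *swap trial* follows one of two branches.

**Main branch**, with probability $1-\epsilon$.

1. Find $(U,i,x)$ with $r=I$.
2. Let $y\sim P_{U-\epsilon}$, with coordinates generated from fresh flips only when requested. Generate $y_i$, and generate each other coordinate independently with probability $\epsilon$. Let $\alpha,\beta$ be the counts (5) restricted to the generated coordinates.
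3. *Accept early* with probability $h(\alpha,\beta)$. Failing that, generate the rest of $y$ and accept with probability
$$
\frac{R_{y_i}(a,b)-H(a,b)}{1-H(a,b)}.
$$
4. On acceptance, return $x$ if $y_i=1$. If $y_i=0$, choose $j$ uniformly among the generated indices in $y\setminus x$, and return $x$ with $i$ replaced by $j$.

**Side branch**, with probability $\epsilon$. Find $(U,i,x)$ with $r=I+1$, and generate all of $y\sim P_{U-\epsilon}$. Reject unless $y_i=0$ and $b\ge a$. In that case, return $x$ with probability
$$
(1-\epsilon)e^{-\epsilon}\left(1-\frac{a\,H(a-1,b+1)}{\epsilon(b+1)}\right), \tag{6}
$$
where the fraction is zero if $a=0$.

**Proposition 3.1.** For every $\epsilon\in(0,1)$, the acceptance probabilities above lie in $[0,1]$. For every $p$, the probability that the swap trial returns $x\in\mathbb X$ is proportional to $w^x$.

The proof is in Appendix A.4. The *swap sampler* runs one swap trial, and calls the pooling sampler if that trial rejects. It is exact whatever the value of $\epsilon$.

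### 3.3 Number of flips

Let $u_*$ solve $\sum_nq_n(u_*)=I$, and let
$$
\sigma^2=\sum_{n=1}^Nq_n(u_*)(1-q_n(u_*)).
$$
This is the variance parameter in the asymptotic theory of Hájek (1964). From here on, the constants in $O(\epsilon)$ are universal.

**Proposition 3.2.** Suppose that $\epsilon$ is below a universal constant and that $\sigma^2\ge\epsilon^{-4}$. Then the swap trial accepts early with probability $1-O(\epsilon)$. It flips each coin $n$ at most $(1+O(\epsilon))\gamma_n(u_*)$ times on average.

The proof is in Appendix A.5. Comparing $\gamma_n(u_*)$ with $c_n$ gives our main result.

**Theorem 3.** *There are universal constants $\epsilon_0,\kappa>0$ with the following property. For every $\epsilon\le\epsilon_0$ the swap sampler is exact, and for all $N,I,p$ with $\sigma^2\ge\epsilon^{-4}$,*
$$
c_n\le\mathbb E[T_n]\le(1+\kappa\epsilon)\,c_n\qquad\text{for all }n.
$$
*Under the same condition, $|c_n/\gamma_n(u_*)-1|\le\kappa\epsilon$.*

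For independent random probabilities, the optimal cost is explicit.

**Corollary 1.** *Let $p_1,p_2,\ldots$ be independent with law $\nu$ on $(0,1)$, and let $I/N\to\xi\in(0,1)$. Define $\theta>0$ and $\rho$ by*
$$
\int\frac{\theta s}{1-s+\theta s}\,\nu(ds)=\xi,\qquad \rho=\int\frac{\max(1,\theta)}{1-s+\theta s}\,\nu(ds).
$$
*For almost every sequence $(p_n)$, the swap sampler with $\epsilon=N^{-1/5}$ satisfies $\mathbb E[T]/N\to\rho$. Moreover, all $\delta_N$-accurate samplers with $\delta_N\to0$ satisfy $\liminf\mathbb E[T]/N\ge\rho$.*

Both proofs are in Appendix A.6. In this setting, exact sampling costs no more than approximate sampling to first order. If $\xi$ is the mean of $\nu$, then $\rho=1$. If $\nu$ is uniform and $\xi<1/2$, then $\rho=\log(1/\theta)/(1-\theta)$.

## 4 Discussion

The condition on $\sigma^2$ in Theorem 3 cannot be dropped, whichever sampler is used. Take $I=1$ and $p_n=1/N$, so that $\sum_nc_n=N$. With probability at least $1/4$, the first flips are all tails. By Appendix A.1, an exact sampler flips every coin, and in that case must also obtain a head from a later flip. Wald's identity then gives $\mathbb E[T]\ge5N/4$.

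The second-order term remains open. In the uniform example with $I=N/2$, the choice $\epsilon=2N^{-1/4}$ uses $N+O(N^{3/4})$ flips. Theorem 1 shows that an excess of order $\sqrt N$ is unavoidable.

The two upper bounds concern two different samplers, and we have not bounded the cost of the swap sampler when $\sigma^2$ is small. We have also made no effort on the constants, and those in Theorem 3 are far from practical. For applications the pooling sampler is the natural choice, since it has no tuning parameter and its guarantee holds for every input.

## A Proofs

### A.1 Proof of Theorem 1

Fix all the probabilities except $p_n$. Let $E$ be the event that the sampler returns $x_n=1$ without having seen a head of coin $n$. Suppose that coin $n$ is replaced by a coin that always shows tails, and let $r_k$ be the probability that the sampler then returns $x_n=1$ after exactly $k$ flips of it. The numbers $r_k$ do not depend on $p_n$, and
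$$
\mathbb P(E)=\sum_{k\ge0}r_k(1-p_n)^k.
$$
So $\mathbb P(E)$ is nonincreasing in $p_n$. It is at most $\pi_n+\delta$, and $\pi_n\to0$ as $p_n\to0$ because $I\le N-1$. Hence $\mathbb P(E)\le\delta$ for every $p_n$.

The sampler returns $x_n=1$ with probability at least $\pi_n-\delta$. It therefore sees a head of coin $n$ with probability at least $\pi_n-2\delta$. By Wald's identity, the expected number of heads seen is $p_n\mathbb E[T_n]$, which gives the first bound. Exchanging heads and tails, and using $I\ge1$, gives the second.

If $\delta=0$, the value $x_n$ almost surely appears among the flips of coin $n$. Every coin is thus flipped, and is flipped again if $x_n$ differs from its first flip. If the first flips contain $S$ heads, there are at least $|S-I|$ such coins. ∎

### A.2 Proof of Proposition 2.1

We use Newton's inequalities: the elementary symmetric polynomials of positive numbers satisfy $e_k^2\ge e_{k-1}e_{k+1}$. Take $e_k$ to be those of $(w_l)_{l\ne n}$. The inclusion probability of $n$ under $\mathrm{CB}(p,k)$ is
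$$
\pi_n(k)=\frac{w_ne_{k-1}}{w_ne_{k-1}+e_k},
$$
which is therefore nondecreasing in $k$. It follows that
$$
q_n(u)\mathbb P(S_{-n}(u)<I)=\mathbb P(n\in X(u),\,S(u)\le I)=\sum_{k\le I}\mathbb P(S(u)=k)\,\pi_n(k)\le\pi_n.
$$
In the same way, $(1-q_n(u))\mathbb P(S_{-n}(u)\ge I)=\mathbb P(n\notin X(u),\,S(u)\ge I)\le1-\pi_n$. ∎

### A.3 Analysis of the pooling sampler

*Proof of Proposition 2.2.* There are $1+|M-2J|$ integers between $J$ and $M-J$. Each has $\mathrm{Bin}(M,1/2)$ probability at least $\binom MJ2^{-M}$, which proves the first claim.

When the trial returns $x$, let $y$ consist of $Y\cap Y'$ and the unused part of $Y\triangle Y'$. Then $|y|-I=M-2J$. A given pair $(x,y)\in\mathbb X\times\{0,1\}^N$ can arise from $2^M$ pairs $(Y,Y')$, each of probability $P_u(x)P_u(y)$. It is therefore produced with probability
$$
P_u(x)P_u(y)\big(1+\big||y|-I\big|\big).
$$
Summing over $y$ proves the second claim.

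Let $f=\mathbb P(S(u)=I)$. The law of $S(u)$ is unimodal by Newton's inequalities. Hence $\mathbb P(S(u)=k)\le f$ either for all $k\ge I$ or for all $k\le I$. In the first case,
$$
1+\mathbb E|S(u)-I|\ge\sum_{k\ge0}\mathbb P(S(u)\ge I+k)\ge\sum_{k\ge0}(m(u)-kf)_+\ge\frac{m(u)^2}{2f}.
$$
The second case is symmetric. Multiplying by $f$ proves the last claim. ∎

*Proof of Theorem 2.* Given $V$, a round returns $x$ with probability proportional to $w^x$. So the sampler is exact, provided that it stops.

Let $G(u)=\mathbb P(S(u)<I)$ and $\bar G(u)=\mathbb P(S(u)>I)$. The function $G$ decreases continuously from 1 to 0, $\bar G$ increases continuously from 0 to 1, and $G+\bar G\le1$. By construction,
$$
\mathbb P(V>u)=G(u)^2\quad(u\ge0),\qquad \mathbb P(V<u)=\bar G(u)^2\quad(u\le0). \tag{7}
$$

*Acceptance.* For $0<t<1/2$, define $u_\pm$ by $G(u_-)=\bar G(u_+)=1-t$. Then $G(u_+)\le t$, $\bar G(u_-)\le t$, and $m\ge t$ on $[u_-,u_+]$. By (7), $V$ falls in this interval with probability at least $1-2t^2$ if the interval contains zero, and at least $(1-t)^2-t^2=1-2t$ otherwise. Thus
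$$
\mathbb E[m(V)^2]\ge\int_0^{1/2}2t(1-2t)\,dt=\frac1{12},
$$
and each round accepts with probability at least $1/24$.

*Cost of the trial.* On $\{V>0\}$, Proposition 2.1 gives $\gamma_n(V)\le c_n/G(V)$, and (7) gives $\mathbb E[1/G(V);V>0]=2G(0)$. The event $\{V<0\}$ is treated symmetrically, and $\gamma_n(0)=1$. Hence
$$
\mathbb E[\gamma_n(V)]\le(2G(0)+2\bar G(0)+1)\,c_n\le3c_n.
$$
The two draws cost at most $6c_n$ flips of coin $n$ on average.

*Cost of the pilot.* Let $W_1,W_2$ be the $I$-th smallest keys of the two arrays when coin $n$ is omitted, and let $W=\min(W_1,W_2)$. Each $W_j$ has survival function $G_n(u)=\mathbb P(S_{-n}(u)<I)$. So $G_n(W)$ is the maximum of two independent uniform variables, and $\mathbb E[1/G_n(W)]=2$.

In either array, the upward scan finds $K_n$ only if $K_n\le W$. By independence and Proposition 2.1, this has probability
$$
\mathbb E[q_n(W)]\le\pi_n\,\mathbb E[1/G_n(W)]=2\pi_n.
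$$
Similarly, the downward scan finds $K_n$ only if $K_n\ge\max(W_1,W_2)$, which has probability at most $2(1-\pi_n)$. By (2), each array costs at most $1+4c_n\le5c_n$ flips of coin $n$.

A round thus costs at most $16c_n$ on average. The rounds are independent and their expected number is at most 24, so $\mathbb E[T_n]\le384c_n$. ∎

### A.4 Proof of Proposition 3.1

For the binomial variables defining $H$, we have $\mathbb E[\beta]=\epsilon b$ and $\mathbb E[1/(\alpha+1)]\le1/(\epsilon(a+1))$. We also have
$$
\mathbb E[(1+\lambda)^\alpha(1-\lambda)^\beta]=(1+\epsilon\lambda)^a(1-\epsilon\lambda)^b.
$$
Hence $H(a,b)\le b/(a+1)$ always, and $H(a,b)\le\epsilon$ when $b\ge a$. Moreover $H<1$, since $\beta=0$ has positive probability. Thus $R_0$ and $R_1$ lie in $[H,1]$, and step 3 and (6) define probabilities.

In the main branch, given $(U,i,x,y)$, early acceptance has probability $H(a,b)$. Acceptance overall therefore has probability $R_{y_i}(a,b)$. An index $j$ is available whenever it is needed, since $h(\alpha,0)=0$ and $R_0(a,0)=0$. By symmetry, $j$ is uniform on the $b$ elements of $y\setminus x$.

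To each returned vector $x'$ we attach a vector $y'$ containing $i$:

- in the main branch without a swap, $y'=y$;
- in the main branch with a swap, $y'$ is $y$ with $j$ replaced by $i$;
- in the side branch, $y'=y\cup\{i\}$.

Fix $(u,i,x',y')$ with $x'\in\mathbb X$ and $i\in y'$. Let $a',b'$ be the counts (5) for $(x',y')$, and set
$$
D=(1-\epsilon)(1-q_i(u))P_u(x')P_{u-\epsilon}(y').
$$
We claim that the density of this outcome is $D\,g(y')$, where $g(y')=1$ if $|y'|\le I$ and $g(y')=\epsilon$ otherwise.

*Case $i\in x'$.* Only the main branch without a swap contributes. Since $|y'|-I=b'-a'$, (4) gives the density $D\,R_1(a',b')=D\,g(y')$.

*Case $i\notin x'$.* Now $|y'|-I=b'+1-a'$. A swap can be undone in $a'$ ways, one for each $j\in x'\setminus y'$. Each gives a pair $(x,y)$ with counts $(a'-1,b'+1)$ and with $P_u(x)P_{u-\epsilon}(y)=P_u(x')P_{u-\epsilon}(y')$. Swaps thus contribute
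$$
D\,\frac{a'}{b'+1}\,R_0(a'-1,b'+1), \tag{8}
$$
which is read as zero if $a'=0$.

If $|y'|\le I$, then $b'+1\le a'$. In that case (8) equals $D$ and the side branch contributes nothing.

If $|y'|>I$, then $b'\ge a'$ and $R_0=H$ in (8). By (4), the density of the side branch before its acceptance step is
$$
\epsilon\,q_i(u)P_u(x')P_{u-\epsilon}(y'\setminus\{i\})=\frac{\epsilon e^\epsilon}{1-\epsilon}\,D.
$$
Multiplying by (6) and adding (8) gives $\epsilon D$. This proves the claim.

The trial therefore returns $x'$ with probability
$$
(1-\epsilon)\int P_u(x')\left[\sum_{i=1}^N(1-q_i(u))\sum_{y'\ni i}P_{u-\epsilon}(y')g(y')\right]du.
$$
The bracket does not depend on $x'$, so this is proportional to $w^{x'}$. ∎

### A.5 Proof of Proposition 3.2

Throughout, $\epsilon$ is below a sufficiently small universal constant. Let $\mu(u)=\sum_nq_n(u)$ and $v(u)=\mu'(u)=\sum_nq_n(u)(1-q_n(u))$. We repeatedly use that the logarithms of $q_n$, $1-q_n$, $\gamma_n$ and $v$ are 1-Lipschitz. In particular, for $s\ge0$,
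$$
\sigma^2(1-e^{-s})\le|\mu(u_*\pm s)-I|\le\sigma^2(e^s-1). \tag{9}
$$

*Location of the keys.* Since $\sigma^2\le\min(I,N-I)$, we have $2\le I\le N-2$. Define
$$
\Delta=\max_{I-1\le r\le I+2}|K_{(r)}-u_*|.
$$
Markov's inequality applied to $e^{-tS(u_*+t)}$, followed by (9), gives
$$
\mathbb P(S(u_*+t)\le I+1)\le\exp\Big(t-\int_0^t(\mu(u_*+s)-I)\,ds\Big)\le\exp\big(t-\sigma^2(t-1+e^{-t})\big).
$$
The last bound also holds for $\mathbb P(S(u_*-t)\ge I-1)$, by symmetry. For $t\ge\epsilon/2$ we have $t-1+e^{-t}\ge\min(t,t^2)/3\ge\epsilon t/6$, and hence $\mathbb P(\Delta>t)\le2e^{-t/\epsilon^2}$. Consequently,
$$
\mathbb E[e^\Delta;\Delta>\epsilon/2]=O(\epsilon),\qquad \mathbb E[e^\Delta]=1+O(\epsilon). \tag{10}
$$

*Early acceptance.* Let
$$
Z=\sum_{n\in X(u_*+\epsilon)}(1-q_n(u_*-2\epsilon)).
$$
This is a sum of independent variables in $[0,1]$, with mean at most $e^{3\epsilon}\sigma^2$. By Chebyshev's inequality and (10), the event $\{\Delta\le\epsilon/2,\ Z\le2\sigma^2\}$ has probability $1-O(\epsilon)$. We condition on keys in this event, and on the main branch being chosen.

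Put $u=U-\epsilon$, so that $u_*-u\in[\epsilon/2,3\epsilon/2]$. The counts $\alpha$ and $\beta$ are sums of independent Bernoulli variables, with means $\epsilon A$ and $\epsilon B$, where
$$
A=\sum_{n\in x\setminus\{i\}}(1-q_n(u)),\qquad B=\sum_{n\notin x}q_n(u).
$$
We have $A-B=I-\mu(u)-(1-q_i(u))$, so (9) gives
$$
\epsilon\sigma^2/3\le A-B\le2\epsilon\sigma^2.
$$
Also $A\le Z$ and $2A\ge A+B\ge v(u)-1/4$, so $\sigma^2/3\le A\le2\sigma^2$. It follows that
$$
1-6\epsilon\le B/A\le1-\epsilon/6,\qquad \epsilon A\ge\epsilon^{-3}/3,\qquad \epsilon B\ge\epsilon^{-3}/4.
$$
By Chebyshev's inequality, with probability $1-O(\epsilon)$ both $\alpha$ and $\beta$ are within a relative error $\epsilon/100$ of their means. In that case
$$
1-7\epsilon\le\beta/\alpha\le1-\epsilon/7,\qquad \alpha\ge\epsilon^{-3}/4.
$$
Then $\beta/(\alpha+1)\ge1-8\epsilon$. Using $\log(1\pm\lambda)\ge\pm\lambda-\lambda^2$, we also obtain
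$$
\alpha\log(1+\lambda)+\beta\log(1-\lambda)\ge\lambda\alpha\left(\frac\epsilon7-2\lambda\right)\ge\frac1{2000\,\epsilon}\ge\log\frac1\epsilon.
$$
Thus $h(\alpha,\beta)\ge1-8\epsilon$, and the trial accepts early with probability $1-O(\epsilon)$.

*Cost of the ranking.* Let $W^-$ and $W^+$ be the $(I-1)$-th and $(I+1)$-th smallest keys when coin $n$ is omitted. They are independent of $K_n$, they lie within $\Delta$ of $u_*$, and $W^-\le U\le W^+$ in both branches. An upward scan finds $K_n$ only if $0<K_n\le W^+$, and a downward scan only if $W^-\le K_n<0$. By (2), the expected number of flips of coin $n$, including the first, is at most
$$
1+\frac{\mathbb E[(q_n(W^+)-p_n)_+]}{p_n}+\frac{\mathbb E[(p_n-q_n(W^-))_+]}{1-p_n}.
$$
With $u_*$ in place of $W^\pm$, this expression equals $\gamma_n(u_*)$. Furthermore,
$$
q_n(W^+)-q_n(u_*)\le(e^\Delta-1)q_n(u_*),\qquad q_n(u_*)-q_n(W^-)\le(e^\Delta-1)(1-q_n(u_*)).
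$$
By (10), the ranking costs at most $(1+2\,\mathbb E[e^\Delta-1])\gamma_n(u_*)=(1+O(\epsilon))\gamma_n(u_*)$.

*Cost of $y$.* Let $F_n$ be the event that $y_n$ is generated. It requires that $n$ is selected in step 2, that the trial does not accept early, or that $i=n$. The density of $K_n$ is at most $1/4$, so
$$
\mathbb P(i=n)\le\mathbb P(\Delta>\epsilon/2)+\mathbb P(|K_n-u_*|\le\epsilon/2)=O(\epsilon).
$$
Hence $\mathbb P(F_n)=O(\epsilon)$. The decision to generate $y_n$ precedes the flips that generate it. By (3) and (10), their expected number is
$$
\mathbb E[\gamma_n(U-\epsilon);F_n]\le\gamma_n(u_*)\,\mathbb E[e^{\Delta+\epsilon};F_n]=O(\epsilon)\,\gamma_n(u_*).
$$
Adding the two costs completes the proof. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Exactness follows from Proposition 3.1 and Theorem 2. The pooling sampler is called with probability $O(\epsilon)$. Theorems 1 and 2 and Proposition 3.2 therefore give
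$$
c_n\le\mathbb E[T_n]\le(1+O(\epsilon))\gamma_n(u_*)+O(\epsilon)\,c_n. \tag{11}
$$
On $\{\Delta\le\epsilon/2\}$ we have $S(u_*-\epsilon)<I<S(u_*+\epsilon)$. Proposition 2.1 at $u_*-\epsilon$ and at $u_*+\epsilon$, together with (10), yields
$$
\pi_n\ge(1-O(\epsilon))\,q_n(u_*),\qquad 1-\pi_n\ge(1-O(\epsilon))(1-q_n(u_*)).
$$
Thus $\gamma_n(u_*)\le(1+O(\epsilon))c_n$. Combined with (11), this proves both claims. ∎

*Proof of Corollary 1.* By the law of large numbers, almost surely $\mu(u)/N$ converges at every rational $u$. The limit is a continuous, strictly increasing function that equals $\xi$ at $\log\theta$. By monotonicity, $u_*\to\log\theta$.

The law of large numbers at $u=\log\theta$ and the Lipschitz bounds then show that $\sigma^2/N$ has a positive limit, and that $N^{-1}\sum_n\gamma_n(u_*)\to\rho$. So Theorem 3 applies with $\epsilon=N^{-1/5}$ for large $N$. Both $\mathbb E[T]/N$ and $N^{-1}\sum_nc_n$ therefore tend to $\rho$.

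Since $\gamma_n(u_*)\le e^{|u_*|}$, there is a constant $L$ such that $\max_nc_n\le L$ for large $N$. By Theorem 1, a $\delta_N$-accurate sampler satisfies
$$
\mathbb E[T_n]\ge c_n-\min\left\{L,\frac{2\delta_N}{\min(p_n,1-p_n)}\right\}.
$$
For each rational $\delta>0$, the average over $n$ of the last term has upper limit at most
$$
\int\min\left\{L,\frac{2\delta}{\min(s,1-s)}\right\}\nu(ds).
$$
This tends to zero with $\delta$, by dominated convergence. ∎
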